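\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}

\title{From Smoothness to Homogeneity: A Short Convergence Proof for Coverage in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reward-free exploration of a Markov decision process (MDP) asks for visits to be divided among state--action pairs according to their importance. Gu, Mitra and Javidi measure this by a family of concave objectives $U_\rho$, and show that an episodic Frank--Wolfe algorithm comes within $\tO(t^{-1/3})$ of the optimum in $t$ steps. We give a short, self-contained proof of their theorem, for the same algorithm and every $\rho\ge1$. The proof follows a power mean of the raw visit counts. In each episode this mean grows at the optimal rate, up to a sampling error and a term that telescopes because counts never decrease. No smoothness estimate, burn-in period or error recursion is needed, and the only concentration result used is the Azuma--Hoeffding inequality. The resulting bound is two-sided and does not require reversibility.
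\end{abstract}

\section{Introduction}
An agent exploring an MDP without rewards can be judged by how often it visits each state--action pair. Gu, Mitra and Javidi~\cite{gmj} score these frequencies by objectives $U_\rho$ that range from relative entropy to worst-case coverage. Their algorithm plans with the gradient of $U_\rho$ as its reward, in episodes of quadratically growing length. Their main result~\cite[Theorem~1]{gmj} bounds the optimality gap after $t$ steps by $\tO(t^{-1/3})$, with high probability.

The proof in~\cite{gmj} adapts that of Tarbouriech and Lazaric~\cite{tl}, and has four parts. A Hessian bound gives smoothness away from the boundary of the simplex. A burn-in statement keeps the empirical frequencies away from that boundary after some episode. A spectral concentration inequality for reversible chains, together with a separate bound for the actions, controls each episode. Finally, a perturbed Frank--Wolfe recursion is derived and solved. The later extensions to unknown dynamics~\cite{kappa,bayes} keep this structure. Cheung~\cite{cheung} obtains the rate $\tO(t^{-1/2})$, but for Lipschitz objectives and a different algorithm.

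This paper removes the first, second and fourth parts, and replaces the third by a martingale identity. The argument combines ideas that are known in other settings. Writing a criterion as a concave function that is homogeneous of degree one is customary in optimal design~\cite{puk}, and greedy maximization of power means is studied in online allocation~\cite{ykk}. Comparing successive gradients coordinatewise, up to a factor, is the gradient stability used in online load balancing~\cite{mol,kms}. Our telescoping sum is a diagonal version of the log-determinant potential for linear bandits~\cite{aps}. That visit counts obey the flow equations up to a martingale is classical (e.g.,~\cite{mt}).

Specifically, we contribute the following.
\begin{itemize}
\item We prove the theorem of~\cite{gmj} by summing one inequality over the episodes. The inequality is valid from the first episode, even while some pairs are unvisited.
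\item We bound the gap on both sides, and without the reversibility assumed in the concentration lemma of~\cite{gmj}.
\item We obtain a relative error, on the scale of the power mean, that grows only linearly in $\rho$.
\end{itemize}

\section{Preliminaries}

\subsection{Controlled Markov Chain Model}
The state space $\mathcal S$ and action space $\mathcal A$ are finite, and the kernel $P(s'\mid s,a)$ is known. As in~\cite{gmj}, the state chain of every stationary policy is ergodic. We index the $N=|\mathcal S||\mathcal A|$ pairs by $i=(s,a)$. Vectors are rows, inequalities between them are coordinatewise, and $\one$ is the all-ones vector.

\subsection{Policies and Occupancy Measures}
The stationary occupancy measures form the polytope $\D$ of probability vectors $d$ that satisfy the flow equations
\begin{equation}\label{eq:flow}
\sum_{a'}d_{s',a'}=\sum_{s,a}d_{s,a}P(s'\mid s,a),\qquad s'\in\mathcal S .
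\end{equation}
The algorithm takes a parameter $\eta\in(0,1/2)$ and plans over
\[
\D_\eta:=\{d\in\D:\ d\ge2\eta\one\},
\]
which is assumed nonempty. Each $\psi\in\D_\eta$ is the occupancy measure of the policy $\pi_\psi(a\mid s):=\psi_{s,a}/\sum_{a'}\psi_{s,a'}$.

\subsection{Exploration Objective}
Fix weights $\mu_i>0$ and $\rho\ge1$. For any positive vector $x$, not necessarily of sum one, put
\[
U_\rho(x):=
\begin{cases}
\sum_i\mu_i\log x_i, & \rho=1,\\[0.4em]
\frac1{1-\rho}\sum_i\mu_i^\rho x_i^{1-\rho}, & \rho>1.
\end{cases}
\]
This function is concave, and $(\nabla U_\rho(x))_i=(\mu_i/x_i)^\rho$. Let $d^\star$ maximize $U_\rho$ over $\D_\eta$.

The benchmark in~\cite{gmj} is the optimizer $d^\star_\rho$ over all of $\D$. The proof there uses $d^\star_\rho\in\D_\eta$, a hypothesis made explicit in~\cite{kappa}, and in that case we may take $d^\star=d^\star_\rho$. The hypothesis holds for all small $\eta$, since $U_\rho\to-\infty$ at the boundary of the simplex. It is also necessary. With one state, two actions, $\mu=(1,9)$ and $\eta=0.1$, we have $d^\star_\rho=(0.1,0.9)$, while every $\pi_\psi$ plays the first action with probability at least $0.2$.

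\section{A Homogeneous Form of the Coverage Objectives}
Let $W:=\sum_i\mu_i^\rho$ and $p_i:=\mu_i^\rho/W$. Define the power mean
\[
F(x):=
\begin{cases}
\prod_i x_i^{p_i}, & \rho=1,\\[0.4em]
\bigl(\sum_i p_ix_i^{1-\rho}\bigr)^{1/(1-\rho)}, & \rho>1.
\end{cases}
\]
It is positive and increasing in each coordinate, and $F(cx)=cF(x)$ for $c>0$. The objective equals $W\log F$ when $\rho=1$, and $WF^{1-\rho}/(1-\rho)$ otherwise. In both cases,
\begin{equation}\label{eq:phi}
U_\rho=\phi\circ F,\qquad \phi'(u)=Wu^{-\rho}>0 .
\end{equation}
Thus $F^\star:=F(d^\star)$ is the maximum of $F$ on $\D_\eta$. The gradient of $F$ is the vector $g(x)$ with entries
\begin{equation}\label{eq:g}
g_i(x):=p_i\bigl(F(x)/x_i\bigr)^\rho ,
\end{equation}
a positive multiple of $\nabla U_\rho(x)$. We need the following form of the reverse H\"older inequality.

\begin{lemma}\label{lem:tangent}
For positive vectors $x$ and $y$,
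\[
\langle g(x),x\rangle=F(x)\quad\text{and}\quad\langle g(x),y\rangle\ge F(y).
\]
\end{lemma}
\begin{proof}
The equality follows from $\sum_ip_ix_i^{1-\rho}=F(x)^{1-\rho}$, which also holds for $\rho=1$. The inequality is unaffected by rescaling $x$ or $y$, so assume $F(x)=F(y)=1$. Then $U_\rho(x)=U_\rho(y)$ and $\nabla U_\rho(x)=Wg(x)$. Concavity of $U_\rho$ gives $0\le\langle g(x),y-x\rangle=\langle g(x),y\rangle-1$.
\end{proof}

\section{Optimization Algorithm}

\subsection{Occupancy Estimate}
Let $T_i(t)$ count the visits to pair $i$ before time $t$, and put $\widehat d(t):=T(t)/t$. The algorithm uses the clipped counts $T_i^+(t):=\max\{T_i(t),\epsilon\}$, for a fixed $\epsilon>0$. Randomness enters the analysis only through the next lemma.

\begin{lemma}\label{lem:counts}
There is a constant $H\ge1$, depending only on $P$ and $\eta$, with the following property. Let $\psi\in\D_\eta$, and let $\nu$ be the vector of visit counts in $\tau$ steps of $\pi_\psi$ from any initial state. For every $L>0$, with probability at least $1-2Ne^{-L}$,
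\[
\|\nu-\tau\psi\|_\infty\le H\bigl(1+\sqrt{2\tau L}\bigr).
\]
\end{lemma}
Appendix~\ref{app:counts} proves this in two paragraphs.

\subsection{Algorithm and Convergence}
Episode $k$ starts at time $t_k$ and lasts $\tau_k$ steps, so $t_1=1$ and $t_{k+1}=t_k+\tau_k$. Algorithm~\ref{alg} is that of~\cite{gmj}. We have shifted the index of $\psi$ by one and dropped a factor $t_k^\rho$ from the reward, which does not change the maximizers. Ties may be broken arbitrarily.

\begin{algorithm}[h]
\caption{$\rho$-weighted coverage~\cite{gmj}}\label{alg}
\begin{algorithmic}[1]
\State $T(1)\gets0$
\For{$k=1,\dots,K-1$}
\State Choose $\psi_k\in\arg\max_{d\in\D_\eta}\sum_i\bigl(\mu_i/T_i^+(t_k)\bigr)^\rho d_i$
\State Follow $\pi_{\psi_k}$ for $\tau_k$ steps, with visit counts $\nu_k$
\State $T(t_{k+1})\gets T(t_k)+\nu_k$
\EndFor
\State \textbf{return} $T(t_K)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
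Let $\tau_k=\tau_1k^2$, $K\ge2$ and $\delta\in(0,1)$. Put
\begin{align*}
b&:=\frac{\epsilon+H\bigl(1+\sqrt{2\tau_K\log(2NK/\delta)}\bigr)}{2\eta},\\
\alpha&:=\frac{Kb+\rho N\tau_K\log(1+t_K/\epsilon)}{t_K}.
\end{align*}
Then $\alpha=\tO(t_K^{-1/3})$. Whenever $K$ is large enough that $\alpha\le1/(2\rho)$, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
(1-\alpha)F^\star\le F\bigl(\widehat d(t_K)\bigr)\le(1+\alpha)F^\star
\end{equation}
and
\begin{equation}\label{eq:main}
\bigl|U_\rho(\widehat d(t_K))-U_\rho(d^\star)\bigr|
\le\frac{2W\alpha}{(F^\star)^{\rho-1}}=\tO\bigl(t_K^{-1/3}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The numerator of $\alpha$ is $\tO(K^2)$ and $t_K=\Theta(K^3)$, which gives the order of $\alpha$. Write $x_k:=T^+(t_k)$, so that $\epsilon\one=x_1\le x_2\le\cdots$. Below, $k$ ranges over $1,\dots,K-1$. Note that $\sum_k\tau_k=t_K-1$ and $b\ge1$.

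\emph{Sampling.} Apply Lemma~\ref{lem:counts} to each episode, conditionally on the past, with $L=\log(2NK/\delta)$. With probability at least $1-\delta$, we have $\|\nu_k-\tau_k\psi_k\|_\infty\le2\eta b-\epsilon$ for all $k$. Assume this event. Since $\psi_k\ge2\eta\one$, and $x_{k+1}-x_k$ is nonnegative and at least $\nu_k-\epsilon\one$, we get
\begin{equation}\label{eq:track}
\nu_k\le(\tau_k+b)\psi_k,\qquad x_{k+1}-x_k\ge m_k\psi_k,
\end{equation}
where $m_k:=\max\{\tau_k-b,0\}$.

\emph{One episode.} Let $\ell_k:=\sum_i\log(x_{k+1,i}/x_{k,i})$. All terms are nonnegative, so $x_{k+1}\le e^{\ell_k}x_k$. As $F(x_{k+1})\ge F(x_k)$, formula~\eqref{eq:g} gives $g(x_{k+1})\ge e^{-\rho\ell_k}g(x_k)$. Therefore
\begin{align}
F(x_{k+1})-F(x_k)
&\ge\langle g(x_{k+1}),\,x_{k+1}-x_k\rangle\notag\\
&\ge m_ke^{-\rho\ell_k}\langle g(x_k),\psi_k\rangle\notag\\
&\ge m_ke^{-\rho\ell_k}\langle g(x_k),d^\star\rangle\notag\\
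&\ge m_ke^{-\rho\ell_k}F^\star\notag\\
&\ge(\tau_k-b-\rho\tau_K\ell_k)F^\star.\label{eq:step}
\end{align}
The first and fourth lines are Lemma~\ref{lem:tangent}. The second uses the gradient comparison and~\eqref{eq:track}. The third holds because $g(x_k)$ is a positive multiple of the reward that $\psi_k$ maximizes. The last uses $e^{-u}\ge1-u$ and $\tau_k-b\le m_k\le\tau_K$.

\emph{Summation.} The $\ell_k$ telescope:
\[
\sum_k\ell_k=\sum_i\log(x_{K,i}/\epsilon)\le N\log(1+t_K/\epsilon).
\]
Also $\sum_k(\tau_k-b)\ge t_K-Kb$. Summing~\eqref{eq:step} thus yields
\[
F(x_K)\ge(1-\alpha)\,t_KF^\star .
\]
Since $\alpha<1$, we have $t_K-Kb>0$, so some $m_k$ is positive. By~\eqref{eq:track}, every coordinate of $x_K$ then exceeds $\epsilon$, that is, $x_K=T(t_K)$. Dividing by $t_K$ gives the lower bound in~\eqref{eq:rel}.

For the upper bound, \eqref{eq:track} gives
\[
T(t_K)\le\sum_k(\tau_k+b)\psi_k\le(1+\alpha)\,t_K\bar\psi,
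\]
where $\bar\psi\in\D_\eta$ is a convex combination of the $\psi_k$, so that $F(\bar\psi)\le F^\star$.

Finally, $(1-\alpha)^\rho\ge1-\rho\alpha\ge1/2$. By~\eqref{eq:phi}, $\phi'\le2W(F^\star)^{-\rho}$ on the interval in~\eqref{eq:rel}, and the mean value theorem gives~\eqref{eq:main}.
\end{proof}

Using $\delta/K^2$ in place of $\delta$ and taking a union bound gives the same rate for all large $K$ simultaneously.

\subsection{Core Proof Insight}
By homogeneity, $F(x)/F^\star$ is the number of steps at the ideal frequencies $d^\star$ that would match the coverage of the counts $x$. Inequality~\eqref{eq:step} says that episode $k$ is worth $\tau_k$ such steps, less $b$ for sampling noise and $\rho\tau_K\ell_k$ for planning with an outdated gradient. A gradient coordinate can fall by a large factor only if its count grows by a large factor. A count that rises monotonically from $\epsilon$ to at most $t_K$ can do so only logarithmically often. This is why the frequencies need not be kept away from zero along the way.

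The smoothness constant in~\cite{gmj} contains $\eta^{-(\rho+1)}$, whereas $\alpha$ is linear in $\rho$ and does not involve $\mu$. One may therefore choose $\rho$ according to the budget. Let $R(d):=\max_i\mu_i/d_i$ be the worst-case criterion. For $\rho>1$, the quantity
\[
WF(d)^{1-\rho}=\sum_i\mu_i(\mu_i/d_i)^{\rho-1}
\]
lies between $(\min_i\mu_i)R(d)^{\rho-1}$ and $\|\mu\|_1R(d)^{\rho-1}$. Hence~\eqref{eq:rel} implies
\[
R\bigl(\widehat d(t_K)\bigr)\le
\frac{(\|\mu\|_1/\min_i\mu_i)^{1/(\rho-1)}}{1-\alpha}\,\min_{d\in\D_\eta}R(d).
\]
With $\rho=\sqrt K$, the factor is $1+\tO(t_K^{-1/6})$. This choice is allowed for large $K$, because the proof of~\eqref{eq:rel} used only $\alpha<1$.

\section{Conclusions}
The $\tO(t^{-1/3})$ guarantee for $\rho$-weighted coverage follows from three facts: the objective is an increasing function of a power mean, visit counts never decrease, and the counts of an episode are stationary up to a martingale. Over $K$ episodes, noise and outdated gradients each cost $\tO(K^2)$ of the $\Theta(K^3)$ steps taken. Like~\cite{gmj}, we have assumed a known kernel. We leave open whether the same argument shortens the analyses for unknown dynamics in~\cite{kappa,bayes}.

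\appendix
\subsection{Proof of Lemma~\ref{lem:counts}}\label{app:counts}
We use the Azuma--Hoeffding inequality~\cite{azuma}: a sum of at most $\tau$ martingale differences, each in $[-1,1]$, exceeds $\sqrt{2\tau L}$ in absolute value with probability at most $2e^{-L}$.

\begin{proof}
Under $\pi_\psi$, the state--action pairs form a Markov chain with transition matrix
\[
Q_\psi\bigl((s,a),(s',a')\bigr):=P(s'\mid s,a)\,\pi_\psi(a'\mid s'),
\]
and $\psi Q_\psi=\psi$ by~\eqref{eq:flow}. This chain is irreducible, because the state chain is irreducible and $\pi_\psi$ plays every action. So the only solutions of $y=yQ_\psi$ are the multiples of $\psi$. The continuous function $\|y-yQ_\psi\|_\infty$ is therefore positive on the compact set of pairs $(\psi,y)$ with $\psi\in\D_\eta$, $\sum_iy_i=0$ and $\|y\|_\infty=1$. Hence there is $H\ge1$ such that
\begin{equation}\label{eq:H}
\|y\|_\infty\le H\|y-yQ_\psi\|_\infty
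\end{equation}
for all $\psi\in\D_\eta$ and all $y$ of sum zero.

Let $z_t$ be the indicator vector of the pair visited at step $t$, so that $\nu=\sum_{t=1}^\tau z_t$. The vector $y:=\nu-\tau\psi$ has sum zero, and
\[
y-yQ_\psi=(z_1-z_\tau Q_\psi)+\sum_{t=2}^{\tau}(z_t-z_{t-1}Q_\psi).
\]
Each bracket has entries in $[-1,1]$. Those under the sum are martingale differences, since $\mathbb E[z_t\mid z_1,\dots,z_{t-1}]=z_{t-1}Q_\psi$. Azuma--Hoeffding in each of the $N$ coordinates gives $\|y-yQ_\psi\|_\infty\le1+\sqrt{2\tau L}$ with probability at least $1-2Ne^{-L}$. Now apply~\eqref{eq:H}.
\end{proof}

\subsection{The Constant $H$ for Reversible Chains}
This remark is not needed for Theorem~\ref{thm}. The constant $H$ takes the place of the mixing constant in~\cite{gmj}. We do not claim that it is smaller, but it is explicit under the assumptions used there.

Suppose the state chain $M$ of each $\pi_\psi$ is reversible, with absolute spectral gap at least $\gamma$. Its stationary probabilities $q_s$ are at least $2\eta$. On vectors $u$ of sum zero, $M$ contracts the norm $(\sum_su_s^2/q_s)^{1/2}$ by the factor $1-\gamma$, and this norm lies between $\|u\|_1$ and $\|u\|_1/\sqrt{2\eta}$. For $j\ge1$, the matrix $Q_\psi^j$ consists of one step of $P$, then $j-1$ steps of $M$, then a draw from $\pi_\psi$. Hence every $r$ of sum zero satisfies
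\[
\|rQ_\psi^j\|_1\le(1-\gamma)^{j-1}\|r\|_1/\sqrt{2\eta}.
\]
For $y$ of sum zero and $r=y-yQ_\psi$, it follows that $y=\sum_{j\ge0}rQ_\psi^j$. So~\eqref{eq:H} holds with $H=1+N/(\gamma\sqrt{2\eta})$.

\end{document}
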